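# A short convergence proof for an inertial Halpern method for the split null point problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Ugwunnadi and Narain proposed an inertial Halpern method for a split null point problem in reflexive Banach spaces equipped with suitable Bregman functions, the first of which is strongly convex. We give a short proof of its strong convergence, with no division into cases and with weaker conditions on the control sequences. One printed hypothesis has to be corrected. The step size condition is stated there through a lower limit, and an example in the plane shows that the theorem is false in that form. We assume instead, for all large indices, the step size inequality that the original proof uses.

**Mathematics Subject Classification (2010):** 47H05, 47J05, 47J25.

**Keywords:** Split null point problem, Halpern iteration, inertial method, Bregman distance, Tseng splitting.

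## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $g:E\to\mathbb R$ be convex and Gâteaux differentiable. The Bregman distance of $g$ is
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle\ge 0 .$$
It satisfies
$$D_g(x,y)+D_g(y,x)=\langle x-y,\nabla g(x)-\nabla g(y)\rangle . \tag{1.1}$$
The function $g$ is *$\sigma$-strongly convex*, where $\sigma>0$, if $D_g(x,y)\ge\frac\sigma2\|x-y\|^2$ for all $x,y$. In that case (1.1) gives
$$\langle x-y,\nabla g(x)-\nabla g(y)\rangle\ge\sigma\|x-y\|^2,\qquad \|\nabla g(x)-\nabla g(y)\|\ge\sigma\|x-y\| . \tag{1.2}$$

**Definition 1.1.** We call $g$ *admissible* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $g$ is bounded, uniformly smooth and uniformly convex on bounded sets (see [16]). The last property means that, for all $s,\varepsilon>0$,
$$\omega_s(\varepsilon):=\inf_{\substack{\|x\|,\|y\|\le s,\ \|x-y\|=\varepsilon\\ 0<t<1}}\frac{tg(x)+(1-t)g(y)-g(tx+(1-t)y)}{t(1-t)}>0 .$$

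The split feasibility problem of Censor and Elfving [6] was extended to zeros of maximal monotone operators by Byrne, Censor, Gibali and Reich [5]. Abass, Ugwunnadi and Narain [1] seek a point of
$$\Omega=\{q\in E_1:\ 0\in(A_1+B_1)q,\ \ 0\in B_2(Kq)\}. \tag{1.3}$$
Here $A_1$ is monotone and Lipschitz, $B_1$ and $B_2$ are maximal monotone, and $K:E_1\to E_2$ is bounded and linear. Their method combines an inertial step, the splitting step of Gazmeh and Naraghirad [8], Tseng's step [13] in the Bregman form of Sunthrayuth, Pholasa and Cholamjiak [12], and Halpern's anchoring [9]. Their main theorem, stated within [1, Algorithm 3.2], asserts strong convergence to the Bregman projection of the anchor onto $\Omega$.

The argument in [1] is the only one we know for this theorem. It separates two cases, according to whether the Bregman distances $a_n$ from the iterates to the solution eventually decrease, and it relies on lemmas of the types due to Xu [14] and Maingé [10]. For Halpern methods without inertia, the two cases can be treated once and for all; see Saejung and Yotkaew [11], Aoyama, Kimura and Kohsaka [2], and recently [3, Lemma 3.1]. Those results concern one-step recursions. Here there is an extra term, a multiple of $a_{n-1}-a_n$, whose coefficient does not tend to zero. Its sign is not controlled at the indices selected by Maingé's lemma.

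**Question.** Can strong convergence be proved directly, without studying the monotonicity of $\{a_n\}$?

We show that it can. Our contributions are as follows.

1. The convergence proof (Theorem 3.3) consists of one inequality and one weak compactness argument. The inertial term is absorbed by $\max\{a_n,(a_n+a_{n-1})/2\}$. The anchoring step is treated by an exact identity, which lets us use the projection simply as a minimizer.

2. We do not need the lemmas of Xu and Maingé, convexity estimates for the conjugate function, the variational characterization of the projection, or the theorem on maximality of sums. No lemma of [1] is invoked.

3. The conditions in [1] on $\beta_n$, and the conditions $0<a\le\theta_n<\delta_n\le\frac12$, are replaced by $\alpha_n/\delta_n\to0$ and $0\le\theta_n\le\frac12$.

4. The step size hypothesis printed in [1] does not imply convergence (Example 4.2), so it cannot be kept literally. We replace it by condition (3.3), which is the inequality used in [1] to pass from (3.11) to (3.12) there. This condition holds, in particular, if the printed $\liminf$ is read as $\limsup$ (Remark 3.4).

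Several ingredients are borrowed. Identity (2.1) is a form of the three point identity [7], and (2.2) is the known Bregman version of the parallel axis identity. Estimates (3.5) and (3.7) are versions of those in [8] and [12, 13]; in the first we retain a term that [1, Lemma 2.5] discards. Lemma 2.2 is a variant of Minty's argument. Lemma 2.3 is a two-step analogue of Xu's lemma (compare [3, Lemma 2.12]), and taking a maximum over recent terms is a familiar way to handle delays. Finally, dividing the residual by $\alpha_n$ and placing it in the perturbation term is a device we recall from work on split problems in Hilbert spaces, for example [15].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Throughout this section $g$ is admissible. Besides elementary convexity and weak compactness, we use two standard facts.

**(P1)** The map $\nabla g$ is uniformly continuous on bounded sets [16, Proposition 3.6.3].

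**(P2)** If $B:E\to2^{E^*}$ is maximal monotone and $t>0$, then $(\nabla g+tB)^{-1}$ is single-valued and defined on all of $E^*$ (see [4]). In particular, $\nabla g$ is bijective and the resolvent $J^g_{tB}=(\nabla g+tB)^{-1}\circ\nabla g$ is well defined.

By the definition of $D_g$, the function $p\mapsto D_g(p,x)-D_g(p,y)$ is affine, with linear part $\nabla g(y)-\nabla g(x)$. Hence, for all $p,q,x,y\in E$,
$$D_g(p,x)-D_g(p,y)=D_g(q,x)-D_g(q,y)+\langle p-q,\nabla g(y)-\nabla g(x)\rangle . \tag{2.1}$$
Suppose that $\nabla g(x)=\sum_i t_i\nabla g(y_i)$ is a finite convex combination. Taking $q=x$ and $y=y_i$ in (2.1) and averaging, we get
$$D_g(p,x)=\sum_i t_i\big(D_g(p,y_i)-D_g(x,y_i)\big). \tag{2.2}$$

**Lemma 2.1.** *If $\{x_n\}$ is bounded and $D_g(v_n,x_n)\to0$, then $v_n-x_n\to0$.*

*Proof.* Let $\|x_n\|\le s$ for all $n$, and let $\varepsilon>0$. If $\|v_n-x_n\|\ge\varepsilon$, take $v$ on the segment $[x_n,v_n]$ with $\|v-x_n\|=\varepsilon$. Then
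$$D_g(v_n,x_n)\ge D_g(v,x_n)\ge\omega_{s+\varepsilon}(\varepsilon)>0 .$$
The first inequality holds because $D_g(\cdot,x_n)$ is convex, nonnegative and zero at $x_n$. The second follows by letting $t\downarrow0$ in Definition 1.1. So $\|v_n-x_n\|\ge\varepsilon$ for only finitely many $n$. $\square$

**Lemma 2.2.** *Let $B:E\to2^{E^*}$ be maximal monotone. Let either $T=B$, or $T=A+B$, where $A:E\to E^*$ is monotone and $L$-Lipschitz and $g$ is $\sigma$-strongly convex. Then $0\in Tq$ if and only if*
$$\langle x-q,x^*\rangle\ge0\quad\text{whenever } x^*\in Tx. \tag{2.3}$$
*Consequently, $T^{-1}(0)$ is closed and convex, and $0\in Tq$ whenever $q_n\rightharpoonup q$, $q_n^*\in Tq_n$ and $q_n^*\to0$.*

*Proof.* Monotonicity gives the necessity of (2.3), and for $T=B$ maximality gives its sufficiency. Let $T=A+B$ and assume (2.3). Choose $t>0$ with $tL<\sigma$, and put
$$x=(\nabla g+tB)^{-1}(\nabla g(q)-tAq),\qquad x^*=\frac{\nabla g(q)-\nabla g(x)}{t}+Ax-Aq\in Tx .$$
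By (2.3) and (1.2), $0\le\langle x-q,x^*\rangle\le(L-\sigma/t)\|x-q\|^2$. Thus $x=q$, and so $0=x^*\in Tq$.

Each inequality in (2.3) defines a closed convex set of points $q$. For the last assertion, pass to the limit in $\langle x-q_n,x^*-q_n^*\rangle\ge0$ to obtain (2.3). $\square$

**Lemma 2.3.** *Let $\{a_n\}$ and $\{s_n\}$ be real sequences, and let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. Put $M_n=\max\{a_n,\frac12(a_n+a_{n-1})\}$. If*
$$a_{n+1}\le(1-\alpha_n)M_n+\alpha_ns_n$$
*for all large $n$, then $\limsup a_n\le\limsup s_n$.*

*Proof.* Let $b$ be any real number with $s_n\le b$ for all large $n$, and put $P_n=\max\{M_n-b,0\}$. For large $n$,
$$a_{n+1}-b\le(1-\alpha_n)P_n\qquad\text{and}\qquad a_n-b\le P_n .$$
The first inequality and the average of the two give $P_{n+1}\le(1-\alpha_n/2)P_n$. Hence $P_n\to0$, and $\limsup a_n\le b$. $\square$

## 3. Main result

**Assumption 3.1.**

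1. $E_1$ and $E_2$ are real reflexive Banach spaces with admissible functions $g_1$ and $g_2$, and $g_1$ is $\sigma$-strongly convex.
2. $A_1:E_1\to E_1^*$ is monotone and $L$-Lipschitz with $L>0$, and $B_i:E_i\to2^{E_i^*}$ is maximal monotone for $i=1,2$.
3. $K:E_1\to E_2$ is bounded and linear, and the set $\Omega$ in (1.3) is nonempty.
4. $\gamma,\lambda,\rho>0$, $\ l\in(0,1)$ and $\mu\in(0,\sigma)$.
5. $\alpha_n,\delta_n>0$, $\ \beta_n\ge0$, $\ \alpha_n+\beta_n+\delta_n=1$, $\ \theta_n\in[0,\frac12]$, and
$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad \frac{\alpha_n}{\delta_n}\to0 .$$

These conditions follow from [1, Assumption 3.1], where $\alpha_n\to0$ and $\delta_n>a>0$.

**Algorithm 3.2** ([1]). Choose $u,x_0,x_1\in E_1$. For $n\ge1$, define $w_n,v_n,r_n,z_n,y_n,u_n,x_{n+1}$ successively by
$$\begin{cases}
\nabla g_1(w_n)=(1-\theta_n)\nabla g_1(x_n)+\theta_n\nabla g_1(x_{n-1}),\\
v_n=J^{g_2}_{\lambda B_2}Kw_n,\qquad r_n=\nabla g_2(Kw_n)-\nabla g_2(v_n),\\
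\nabla g_1(z_n)=\nabla g_1(w_n)-\gamma K^*r_n,\\
y_n=(\nabla g_1+\lambda_nB_1)^{-1}\big(\nabla g_1(z_n)-\lambda_nA_1z_n\big),\\
\nabla g_1(u_n)=\nabla g_1(y_n)-\lambda_n(A_1y_n-A_1z_n),\\
\nabla g_1(x_{n+1})=\alpha_n\nabla g_1(u)+\beta_n\nabla g_1(x_n)+\delta_n\nabla g_1(u_n).
\end{cases} \tag{3.1}$$
Here $\lambda_n$ is the first of the numbers $\rho,\rho l,\rho l^2,\dots$ for which the corresponding $y_n$ satisfies
$$\lambda_n\|A_1y_n-A_1z_n\|\le\mu\|y_n-z_n\|. \tag{3.2}$$

Every trial value not exceeding $\mu/L$ satisfies (3.2). So $\lambda_n$ exists, and $\lambda_n\ge\min\{\rho,l\mu/L\}$.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.2. Suppose that*
$$D_{g_1}(w_n,z_n)\le\gamma D_{g_2}(Kw_n,v_n)\quad\text{for all large } n. \tag{3.3}$$
*Then $\{x_n\}$ converges strongly to $P^{g_1}_\Omega u$, the unique minimizer of $D_{g_1}(\cdot,u)$ over $\Omega$.*

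*Proof.* Write $D=D_{g_1}$. By Lemma 2.2, $\Omega$ is closed and convex. The function $D(\cdot,u)$ is continuous, strictly convex and coercive, so it has a unique minimizer $p$ over $\Omega$. Put
$$a_n=D(p,x_n),\qquad M_n=\max\{a_n,\tfrac12(a_n+a_{n-1})\},\qquad e_n=\frac{\nabla g_1(z_n)-\nabla g_1(u_n)}{\lambda_n}.$$
By (3.1),
$$r_n/\lambda\in B_2v_n,\qquad e_n\in(A_1+B_1)y_n .$$
We consider only indices $n$ for which the inequality in (3.3) holds.

*Step 1: the basic inequality.* We follow (3.1) from top to bottom. By (2.2) and $0\le\theta_n\le\frac12$,
$$D(p,w_n)\le(1-\theta_n)a_n+\theta_na_{n-1}\le M_n . \tag{3.4}$$

Monotonicity of $B_2$ gives $\langle Kp-v_n,r_n\rangle\le0$. Using (2.1) with $q=w_n$, then (1.1) and (3.3), we obtain
$$\begin{aligned}
D(p,z_n)-D(p,w_n)&=D(w_n,z_n)+\gamma\langle Kp-Kw_n,r_n\rangle\\
&\le D(w_n,z_n)-\gamma\langle Kw_n-v_n,r_n\rangle\\
&=D(w_n,z_n)-\gamma D_{g_2}(Kw_n,v_n)-\gamma D_{g_2}(v_n,Kw_n)\\
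&\le-\gamma D_{g_2}(v_n,Kw_n).
\end{aligned} \tag{3.5}$$

By (3.2),
$$\|\nabla g_1(y_n)-\nabla g_1(u_n)\|\le\mu\|y_n-z_n\|. \tag{3.6}$$
Hence (1.1) and strong convexity give
$$D(y_n,u_n)\le\mu\|y_n-z_n\|\,\|y_n-u_n\|-\frac\sigma2\|y_n-u_n\|^2\le\frac{\mu^2}{2\sigma}\|y_n-z_n\|^2 .$$
Monotonicity of $A_1+B_1$ gives $\langle p-y_n,e_n\rangle\le0$. Put $c=(\sigma^2-\mu^2)/(2\sigma)>0$. Then (2.1) with $q=y_n$ yields
$$D(p,u_n)-D(p,z_n)=D(y_n,u_n)-D(y_n,z_n)+\lambda_n\langle p-y_n,e_n\rangle\le-c\|y_n-z_n\|^2 . \tag{3.7}$$

Finally, (2.2) applied to the last line of (3.1) gives
$$a_{n+1}\le\alpha_n\big(D(p,u)-D(x_{n+1},u)\big)+\beta_na_n+\delta_n\big(D(p,u_n)-D(x_{n+1},u_n)\big).$$
Inserting (3.4), (3.5), (3.7) and $a_n\le M_n$, we arrive at
$$a_{n+1}\le(1-\alpha_n)M_n+\alpha_ns_n, \tag{3.8}$$
where
$$s_n=D(p,u)-D(x_{n+1},u)-\frac{\delta_n}{\alpha_n}R_n,$$
$$R_n=\gamma D_{g_2}(v_n,Kw_n)+c\|y_n-z_n\|^2+D(x_{n+1},u_n).$$
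Since $s_n\le D(p,u)$, Lemma 2.3 shows that $\{a_n\}$ is bounded. By (3.4) and strong convexity, so is $\{w_n\}$.

*Step 2: $\limsup s_n\le0$.* Suppose not. Then there are $\varepsilon>0$ and a subsequence along which $w_n\rightharpoonup q$ for some $q\in E_1$ and
$$D(x_{n+1},u)+\frac{\delta_n}{\alpha_n}R_n\le D(p,u)-\varepsilon . \tag{3.9}$$
All limits in this step are taken along that subsequence. Since $\alpha_n/\delta_n\to0$, (3.9) forces $R_n\to0$. By Lemma 2.1 and strong convexity,
$$v_n-Kw_n\to0,\qquad y_n-z_n\to0,\qquad x_{n+1}-u_n\to0 .$$
Then $r_n\to0$ by (P1). Applying (1.2) to the third line of (3.1) and to (3.6), we get $z_n-w_n\to0$ and $u_n-y_n\to0$. Thus $z_n$, $y_n$, $u_n$ and $x_{n+1}$ converge weakly to $q$, and $v_n\rightharpoonup Kq$. Moreover $e_n\to0$, by (P1) and $\inf\lambda_n>0$.

Lemma 2.2, applied to the pairs $(y_n,e_n)$ and $(v_n,r_n/\lambda)$, now gives $q\in\Omega$. But $D(\cdot,u)$ is weakly lower semicontinuous, so (3.9) gives $D(q,u)\le D(p,u)-\varepsilon$. This contradicts the choice of $p$.

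By Step 2, (3.8) and Lemma 2.3, $a_n\to0$. Since $\frac\sigma2\|x_n-p\|^2\le a_n$, we conclude that $x_n\to p$. $\square$

**Remark 3.4** (Comparison with the statement in [1]).

(i) When $v_n\ne Kw_n$, the numbers $\xi_{1,n}$ and $\xi_{2,n}$ of [1] are fractions with a common positive denominator. Their numerators are, respectively,
$$D_{g_2}(Kw_n,v_n)\qquad\text{and}\qquad D_{g_1^*}(\nabla g_1(z_n),\nabla g_1(w_n))=D_{g_1}(w_n,z_n),$$
where $g_1^*$ is the Fenchel conjugate of $g_1$. So at these indices (3.3) says exactly that $\xi_{2,n}\le\gamma\xi_{1,n}$. When $v_n=Kw_n$, we have $z_n=w_n$, and both sides of (3.3) vanish.

(ii) The hypothesis printed in [1] is
$$0<\phi_1<\liminf_{n\to\infty}\frac{\xi_{2,n}}{\xi_{1,n}}<\gamma . \tag{3.10}$$
It ensures $\xi_{2,n}\le\gamma\xi_{1,n}$ only for infinitely many $n$, whereas the proof in [1] uses this inequality at every step. With $\limsup$ in place of $\liminf$, (3.10) implies (3.3). Theorem 3.3 needs neither the lower bound $\phi_1$ nor a strict upper bound.

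(iii) We have also resolved some notational slips. The formula for $y_n$ in (3.1) is the one used in the proof in [1]; the displayed algorithm there omits $(\nabla g_1)^{-1}$. The printed $\xi_{i,n}$ have $\lambda_n$ for $\lambda$, and once $w_n$ for $Kw_n$. We read them as in [1, Lemma 2.5], from which they come. Our proof is unchanged if $\lambda$ is replaced throughout by any sequence with positive infimum.

## 4. Numerical examples

The first example shows that (3.3) is the usual step size restriction. The second shows that (3.10) is insufficient. All computations are exact.

**Example 4.1.** Let $E_1$ and $E_2$ be Hilbert spaces, and let $g_i=\frac12\|\cdot\|^2$. Then $w_n-z_n=\gamma K^*r_n$ and $Kw_n-v_n=r_n$, so (3.3) becomes
$$\gamma\|K^*r_n\|^2\le\|r_n\|^2 .$$
This holds whenever $\gamma\|K\|^2\le1$. It therefore holds in both experiments of [1, Section 4], where $\gamma=0.002$ and $\|K\|^2\le5$.

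**Example 4.2.** Let $E_1=E_2=\mathbb R^2$, $g_i=\frac12\|\cdot\|^2$, $A_1=B_1=0$ and $K=\operatorname{diag}(3,1)$. Let $B_2$ be the normal cone operator of $\{0\}$. Then $\Omega=\{0\}$, and every resolvent of $B_2$ is the zero map, so the readings in Remark 3.4(iii) play no role. Take any $\lambda,\rho,l,\mu$ as in Assumption 3.1, and put
$$\gamma=\tfrac23,\quad\theta_n=\tfrac25,\quad\alpha_n=\tfrac1{n+10},\quad u=0,\quad x_0=(3,1),\quad x_1=(-2,1).$$
The algorithm becomes
$$w_n=\tfrac15(3x_n+2x_{n-1}),\qquad u_n=y_n=z_n=\operatorname{diag}(-5,\tfrac13)\,w_n,\qquad x_{n+1}=\beta_nx_n+\delta_nz_n .$$
Choose $\beta_n$ and $\delta_n$ as in the table. The last five columns list first coordinates, and follow by induction on $n$.

| $n \bmod 3$ | $\beta_n$ | $\delta_n$ | $x_{n-1}$ | $x_n$ | $w_n$ | $z_n$ | $x_{n+1}$ |
|---|---|---|---|---|---|---|---|
| $1$ | $\frac12$ | $\frac12-\alpha_n$ | $3$ | $-2$ | $0$ | $0$ | $-1$ |
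| $2$ | $\frac12-\frac78\alpha_n$ | $\frac12-\frac18\alpha_n$ | $-2$ | $-1$ | $-\frac75$ | $7$ | $3$ |
| $0$ | $\frac12-\frac7{10}\alpha_n$ | $\frac12-\frac3{10}\alpha_n$ | $-1$ | $3$ | $\frac75$ | $-7$ | $-2$ |

We have $\alpha_n+\beta_n+\delta_n=1$, $\beta_n\to\frac12$ and $\theta_n=\frac25<\delta_n<\frac12$. Thus all of [1, Assumption 3.1] holds.

The second coordinates of $x_n$ and $w_n$ remain positive, so $Kw_n\ne0=v_n$. Therefore
$$\frac{\xi_{2,n}}{\xi_{1,n}}=\gamma^2\,\frac{\|K^2w_n\|^2}{\|Kw_n\|^2}\ge\frac49,$$
with equality when $n\equiv1\pmod 3$. The lower limit equals $\frac49<\gamma$, so (3.10) holds with $\phi_1=\frac13$. Yet the first coordinate of $x_n$ cycles through $3,-2,-1$, and $\{x_n\}$ does not converge.
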